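# On the Limits of Block Markov Secrecy Coding for Multiple Access Channels with Causal CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the inner bound of Chen, Oechtering, Skoglund and Luo for the multiple access wiretap channel with causal state information can be improved, under strong secrecy and with privately randomized encoders. If the legitimate receiver is less noisy than the eavesdropper, the secrecy sum capacity exceeds the sum rate of that bound by at most the state entropy $H(S)$. We also study its method, block Markov coding with fresh messages and randomness in each block. On every channel, such codes gain at most $2H(S)$ in sum rate over the best Shannon-strategy codes. Both constants are sharp.

Without the less noisy assumption, no function of $H(S)$ bounds the loss. We construct channels with a binary state on which the inner bound is $\{(0,0)\}$, and we determine their secrecy capacity regions. As $H(S)\to0$ and the field size of the construction grows, the sum capacity is unbounded. The best block Markov codes attain a fraction of it that tends to $1/2$, even if they may also use any fixed number of recent states.

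## I. Introduction

The wiretap channel goes back to Wyner [3]; see [4, Ch. 17] for the general single-sender theory. Achievable regions for two senders under strong secrecy were obtained in [5], [6].

Shannon [7] showed that one sender with causal channel state information (CSI) needs only the current state. Past states become useful in two extensions of his model. Two senders can cooperate to describe them to the receiver [8]. A sender facing an eavesdropper can turn them into a key [9], [10]. Chen, Oechtering, Skoglund and Luo [1] combined both uses in an inner bound for the state-dependent multiple access wiretap channel (SD-MAWC). Their extended version [2] adds an outer bound and leaves the capacity open.

Past states also allow senders to repeat symbols at matched states. This is the idea of ergodic alignment [13]. Bassily and Ulukus [14] applied it to the fading multiple access wiretap channel and showed that it outperforms i.i.d. Gaussian signaling. Lapidoth, Ni and Wang [12] sort channel uses by state to show that causal and noncausal CSI are equivalent in bipartite networks with informed receivers. Neither [12] nor [14] bounds what arbitrary codes can achieve without such sorting.

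This paper measures the room for improvement in the formula of [1] and in its coding method. For less noisy channels the formula loses at most $H(S)$ in sum rate. For all channels the method gains at most $2H(S)$ over Shannon strategies. These converses use the familiar step of revealing the state at the cost of its entropy, as in [11], and one family of examples shows that both are sharp. We then construct channels on which the formula gives zero and the method, with arbitrary multi-letter codes, gives asymptotically half of the capacity.

The capacity-achieving scheme for these channels uses the matching idea of [12]–[14]. The main new ingredient is the converse, Lemma 3. Its proof combines a collision count, in the spirit of aligned image sets [15], with a Fourier estimate of the kind used for intersecting families [16].

Section II fixes the model and Section III states the results. Section IV analyzes the main construction. Section V gives the sharpness example and improves Example 1 of [1]. The remaining proofs are in the appendices.

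## II. Notations and Definitions

Logarithms are binary, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. Boldface letters denote sequences, and $X_K=(X_i)_{i\in K}$. All alphabets are finite.

**Definition 1.** An SD-MAWC is a memoryless channel $P_{YZ|X_1X_2S}$ with i.i.d. states of law $P_S$. The receiver observes $Y$ and the eavesdropper observes $Z$. Write $\Xi=(X_1,X_2,S)$. The channel is *less noisy* if $I(W;Y)\ge I(W;Z)$ for every law of $(W,\Xi)$ with $W-\Xi-(Y,Z)$. It is *more capable* if this holds for $W=\Xi$. Degraded channels are less noisy.

**Definition 2.** In a code of length $n$, Sender $j$ has a uniform message $M_j$ of rate $R_j$ and private randomness $L_j$. These four variables and $\mathbf S$ are mutually independent. The input $X_{j,i}$ is a function of $(M_j,L_j,S^i)$, and the receiver estimates $M=(M_1,M_2)$ from $\mathbf Y$.

A rate pair is achievable if the error probability and $I(M;\mathbf Z)$ can both be made to vanish as $n\to\infty$. The closure of the achievable pairs is $C^{CSI}$, and $C_\Sigma$ is its largest sum rate.

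The coding schemes of [1] also use private randomness, although Definition 2 of [1] does not display it.

**Definition 3.** A code is *block Markov with memory $d$* if $[n]$ splits into consecutive blocks $b=1,\dots,B$ such that:

- $M_j$ and $L_j$ split into mutually independent parts $M_{j,b}$ and $L_{j,b}$;
- in block $b$, the input $X_{j,i}$ is a function of $(M_{j,b},L_{j,b})$, the states $\mathbf S^{b-1}$ of all earlier blocks, and $S_{i-d},\dots,S_i$.

The block lengths, the encoding functions and the decoder are arbitrary. Let $C^{BM}_d$ be the supremum of the sum rates achievable with such codes. Let $C^{SS}$ be the supremum for *Shannon-strategy codes*, which have $B=1$ and $d=0$. Thus
$$C^{SS}\le C_0^{BM}\le C_1^{BM}\le\dots\le C_\Sigma .$$

The three schemes of [1] are block Markov with $d=0$, since their descriptions and keys are functions of earlier blocks' states. Applied to groups of $d+1$ channel uses, they have memory $d$. Schemes that carry a block's codeword into the next block, such as [17], are not covered by Definition 3.

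We use three standard facts. First, Fano's inequality and the independence of $M$ and $\mathbf S$ give, for achievable rates,
$$
\begin{aligned}
n(R_1+R_2)-o(n)&\le I(M;\mathbf Y)-I(M;\mathbf Z)\\
&\le I(M;\mathbf Y|\mathbf S)-I(M;\mathbf Z|\mathbf S)+nH(S).
\end{aligned}\tag{1}
$$
Second, let $W,W'$ be functions of $(M,L_1,L_2,\mathbf S)$ and put $O_i=(W',Y^{i-1},Z_{i+1}^n)$. Telescoping gives
$$
I(W;\mathbf Y|W')-I(W;\mathbf Z|W')=\sum_i\big[I(W;Y_i|O_i)-I(W;Z_i|O_i)\big],\tag{2}
$$
and $(W,O_i)-\Xi_i-(Y_i,Z_i)$ is a Markov chain. The third fact is wiretap coding.

**Lemma 1.** Consider a channel without state, and let $(U_1,X_1)$ be independent of $(U_2,X_2)$. Sender $j$ alone can approach the secrecy rate $I(U_j;Y)-I(U_j;Z)$. The secrecy sum capacity is at least $a=I(U_1,U_2;Y)-I(U_1,U_2;Z)$.

*Proof.* The first claim is the single-sender theorem [4, Ch. 17], with the other sender transmitting i.i.d. noise.

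Put $a_j=I(U_j;Y|U_{3-j})-I(U_j;Z)$, so that $a_1+a_2\ge a$. All positive pairs with $R_j<a_j$ and $R_1+R_2<a$ are achievable [5], [6]. This settles the case $a_1,a_2>0$. If, say, $a_1\le0$, then
$$a=a_1+I(U_2;Y)-I(U_2;Z|U_1)\le I(U_2;Y)-I(U_2;Z),$$
and the first claim applies. ∎

## III. Main Results

The region $\mathcal R^{CSI}$ of [1, Theorem 1] is the convex hull of regions $\mathcal R_1,\mathcal R_2,\mathcal R_3$, each formed from three families. We take all rates in it to be nonnegative and write $R_\Sigma$ for the supremum of its sum rates. The families are indexed by laws
$$P_SP_{V|S}P_UP_{U_1|U}P_{U_2|U}P_{X_1|UU_1S}P_{X_2|UU_2S},\tag{3}$$
with $U,V$ constant in $\mathcal R_2$. Put
$$R_{SUM}=\min\{I(U_1,U_2;Y|V,U),\ I(V,U,U_1,U_2;Y)-I(V;S)\}.$$
We need three properties, which can be read from [1, Section III].

**(P1)** The region contains every nonnegative pair with
$$
\begin{aligned}
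R_j&\le I(U_j;Y|V,U,U_{3-j})-I(U_j;Z|S,U),\qquad j=1,2,\\
R_1+R_2&\le R_{SUM}-I(U_1,U_2;Z|S,U).
\end{aligned}
$$
These are the constraints of Coding scheme 1 without a key. Such pairs lie in $\mathcal R_3$, whose leakage terms omit $S$ and are therefore no larger.

**(P2)** Each family satisfies
$$R_1+R_2\le I(U_1,U_2;Y|V,\bar U)-I(U_1,U_2;Z|S,\bar U)+\kappa,$$
where $\bar U$ is $U$, $(U,U_1)$ or $(U,U_2)$, and
$$
\kappa=\begin{cases}
I(V;Y)-I(V;Z,\bar U)&\text{in }\mathcal R_1,\\
H(S|Z,\bar U)-H(S|U_1,U_2,Y)&\text{in }\mathcal R_2,\\
I(U_1,U_2;S|Z,\bar U)&\text{in }\mathcal R_3.
\end{cases}
$$

**(P3)** Each family satisfies $R_1\le I(U_1;Y|V,U,U_2)$ and $R_1+R_2\le R_{SUM}$.

**Theorem 1.** Every less noisy SD-MAWC satisfies
$$C_\Sigma\le R_\Sigma+H(S).$$
For each $\epsilon>0$ there is a degraded SD-MAWC with $H(S)=1$, $R_\Sigma\le\epsilon$ and $C_\Sigma\ge1$.

*Remark.* We treat $\mathcal R^{CSI}$ as a formula and never assume its achievability, because $\mathcal R_3$ as printed can be too large. Take $Y=Z=(X_1\oplus S,X_2)$, for which no secrecy is possible. Let $V=S$, $U=X_2$ and $U_1=X_1$ be independent fair bits. This choice puts $(1,0)$ in $\mathcal R_3$. The inequality in Theorem 1 does not benefit from this, since its proof uses only the pairs in (P1).

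**Theorem 2.** Every SD-MAWC satisfies
$$C_0^{BM}\le C^{SS}+2H(S).$$
If $|\mathcal X_2|=1$, the same bound holds for $C_\Sigma$. For each $\epsilon>0$ there is a degraded SD-MAWC with $H(S)=1$ and $C_0^{BM}\ge C^{SS}+2-\epsilon$.

The inequalities in Theorems 1 and 2 are proved in Appendices B and C. Their sharpness follows from Example 1.

We now define the main construction. Let $0<p\le1/4$ and let $q$ be a prime power. Put $\ell=\log q$ and $r=\lceil2/p\rceil$. The inputs lie in $\mathbb F_q^r$, and $X_j^{(1)}$ denotes the first coordinate of $X_j$.

The state is Bernoulli$(p)$. In each use the channel also draws, independently, $G$ uniform on $\mathbb F_q\setminus\{0\}$ and $\Theta$ uniform on $\{1,2\}$. The senders never observe $G$ or $\Theta$. Both outputs contain $\Gamma=(S,G,\Theta)$, together with the following entry.

| Case | Receiver | Eavesdropper |
|---|---|---|
| $S=0$ | $X_1^{(1)}+GX_2^{(1)}$ | $X_1^{(1)}+GX_2^{(1)}$ |
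| $S=1,\ \Theta=1$ | $X_1$ | $(X_1,X_2)$ |
| $S=1,\ \Theta=2$ | $X_2$ | nothing |

In state 1 the receiver has an advantage only if the inputs are dependent, a feature shared with an example in [6]. The sums published in state 0 can create this dependence.

**Theorem 3.** This channel is more capable, and the following hold.

1. $C^{CSI}=\{(R_1,R_2)\ge0:\ R_1+R_2\le\frac{1-p}{2}\log q\}$.
2. $\mathcal R^{CSI}=\{(0,0)\}$.
3. For every $d\ge0$,
$$\Big(\frac14-p\Big)\log q\le C^{SS}\le C_d^{BM}\le\Big(\frac14+(7d+2)p\Big)\log q+\log6 .$$

Fix $d$ and let $p\to0$ and $q\to\infty$. Then
$$H(S)\to0,\qquad C_\Sigma-C_d^{BM}\to\infty,\qquad C_d^{BM}/C_\Sigma\to\tfrac12 .$$
In particular, Theorem 1 fails for more capable channels, whatever function of $H(S)$ is allowed as the gap. No change of descriptions, keys or codebooks within Definition 3 repairs this.

## IV. Coding Schemes and Converse for Theorem 3

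Let $T_0$ be the set of times with $S_i=0$. For $j=1,2$, let $T_j$ be the set of times with $S_i=1$ and $\Theta_i=j$.

### A. A capacity-achieving scheme

*Auxiliary channel.* Take $w_1,w_2\in\mathbb F_q^r$. Send their coordinates in $r$ uses with state 0, and send the whole vectors in one use with state 1. Let $w_2$ be uniform noise.

The receiver always recovers $w_1$, either directly or from $w_2$ and the sums. The eavesdropper recovers $w_1$ if $\Theta=1$. Otherwise her observation is independent of $w_1$. By Lemma 1, secrecy rates up to $r\ell/2$ per use of this channel can be approached.

*Codebook.* Fix a small $\delta>0$. Take a strongly secure code for the auxiliary channel, of length $n'=\lfloor n(1-p-\delta)/r\rfloor$.

*Encoding.* Each sender keeps two queues. One holds its $n'$ vectors and the other holds their $rn'$ coordinates. It sends the next coordinate in state 0 and the next vector in state 1. Once a queue is empty, it sends zeros in that state.

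*Analysis.* We have $rn'\le n(1-p-\delta)$ and $n'\le np/2$. Both queues are therefore emptied with probability tending to one, and the receiver can reorder its outputs and decode. For every state sequence, the eavesdropper's observation is a degraded version of her $n'$ auxiliary outputs. Since $\mathbf S$ is independent of the message, the leakage vanishes.

Thus $(\frac{1-p}2\ell,0)\in C^{CSI}$. The same argument applies to Sender 2, and time sharing gives the triangle in part 1.

### B. A Shannon-strategy scheme

Take a group of $m\le r$ uses and independent uniform vectors $w_1,w_2\in\mathbb F_q^m$. At time $i$, Sender $j$ sends $w_{j,i}$ if $S_i=0$ and $w_j$ if $S_i=1$, padded with zeros.

If $T_1\ne\emptyset$, both observers learn $w_1$. If $T_1=\emptyset$, the eavesdropper learns nothing about it. In that case the receiver learns $(w_{1,i})_{i\in T_0}$ provided that $T_2\neq\emptyset$. Lemma 1 gives
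$$C^{SS}\ge(1-p)\big[(1-p/2)^{m-1}-(1-p)^{m-1}\big]\ell\ge(1-p)(x-x^2)\ell,$$
where $x=(1-p/2)^{m-1}$.

Choose the least $m$ with $x\le1/2$. Then $m<2+(2\ln2)/p\le r$ and $x>1/2-p/4$. Hence $x-x^2\ge1/4-p^2/16$, which gives the lower bound in part 3.

### C. Converse for arbitrary codes

In state 0 the two outputs coincide. In state 1, for any input law,
$$I(X_1,X_2;Y)=\tfrac12H(X_1)+\tfrac12H(X_2)\ge\tfrac12H(X_1,X_2)=I(X_1,X_2;Z).$$
Both outputs contain $S$, so the channel is more capable.

Write $\mathbf X=(\mathbf X_1,\mathbf X_2)$. By (2), $I(\mathbf X;\mathbf Y|M,\mathbf S)\ge I(\mathbf X;\mathbf Z|M,\mathbf S)$. Also,
$$I(M;\mathbf Y)=I(M;\mathbf Y|\mathbf S)=H(\mathbf Y|\boldsymbol\Gamma)-I(\mathbf X;\mathbf Y|M,\mathbf S),$$
and likewise for $\mathbf Z$. The first line of (1) now yields
$$n(R_1+R_2)\le D+o(n),\qquad D:=H(\mathbf Y|\boldsymbol\Gamma)-H(\mathbf Z|\boldsymbol\Gamma).\tag{4}$$

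Fix $\mathbf S$ and $\mathbf G$. Then $\mathbf X_1$, $\mathbf X_2$ and the pair $(T_1,T_2)$ are mutually independent, and $T_1,T_2$ have the same law. Let $\Lambda$ be the list of sums on $T_0$, and put $\psi(K,K')=H(\Lambda|X_{1,K},X_{2,K'})$. The entropies of the revealed inputs cancel on average, so the contribution to $D$ is
$$\mathbb E\,\psi(T_1,T_2)-\mathbb E\,\psi(T_1,T_1).$$

Let $\xi_j$ list the first coordinates of Sender $j$ on $T_0$. Then
$$\psi(K,K')\le H(\xi_1|X_{1,K})+H(\xi_2|X_{2,K'})\le\psi(K,K)+\psi(K',K').$$
For the second inequality, condition further on the other sender's entire sequence, which puts $\Lambda$ in bijection with $\xi_j$.

It follows that $\mathbb E\psi(T_1,T_1)\ge\frac12\mathbb E\psi(T_1,T_2)$. The contribution to $D$ is therefore at most $\frac12\mathbb E\psi(T_1,T_2)\le\frac12|T_0|\ell$. Averaging gives $D\le n(1-p)\ell/2$, which completes part 1.

### D. Evaluation of the inner bound

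**Lemma 2.** For every SD-MAWC, $R_\Sigma$ is at most the supremum, over (3) and the three choices of $\bar U$, of
$$I(U_1,U_2;Y|S,\bar U)-I(U_1,U_2;Z|S,\bar U)+\min\{H(S|Z),\ I(S;Y,Z|U,U_1,U_2)\}.$$

*Proof.* We use (P2). The pair $(V,S)$ is independent of $(U,U_1,U_2)$, and $V$ depends on the other variables only through $S$. Replacing $V$ by $S$ therefore cannot decrease the first term.

It remains to bound $\kappa$ by both entries of the minimum.

- In $\mathcal R_1$, $\kappa\le I(V;S)-I(V;Z)\le H(S|Z)$ and $\kappa\le I(S;Y)$.
- In $\mathcal R_2$, $\kappa\le H(S|Z)$ and $\kappa\le I(S;Y|U_1,U_2)$.
- In $\mathcal R_3$, $\kappa\le H(S|Z)$ and $\kappa\le I(S;Z|U,U_1,U_2)$. ∎

On our channel $H(S|Z)=0$, and in state 0 the outputs coincide. Given $\bar U$ and $S=1$, the pairs $(U_1,X_1)$ and $(U_2,X_2)$ are independent. In that state, each of the first two terms of Lemma 2 equals
$$\tfrac12\textstyle\sum_jI(U_j;X_j|\bar U,S=1).$$
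Hence $R_\Sigma=0$, which is part 2.

### E. Converse for block Markov codes

The scheme of Section IV-A sends each vector in state 1 exactly once. A block Markov code with short memory cannot tell whether it has already done so. The next lemma shows that no choice of codebook compensates for this.

**Lemma 3.** For $j=1,2$, let $(a_{j,i},c_{j,i})_{i\in[m]}$ be a random table with $a_{j,i}\in\mathbb F_q$ and $c_{j,i}\in\mathbb F_q^r$. Assume that the two tables and $\Gamma^m$ are mutually independent. Put $\Lambda_i=a_{1,i}+G_ia_{2,i}$ for all $i\in[m]$, and
$$\hat Y=(\Lambda^m,c_{1,T_1},c_{2,T_2}),\qquad \hat Z=(\Lambda^m,c_{1,T_1},c_{2,T_1}).$$
Then
$$H(\hat Y|\Gamma^m)-H(\hat Z|\Gamma^m)\le m\Big(\frac{\ell}{4-2p}+\log6\Big).$$

Appendix A contains the proof.

Consider a block Markov code with memory $d$. Given $\boldsymbol\Gamma$, the outputs of different blocks are independent, so $D$ is a sum over blocks. Fix a block of length $m$, and fix the states of all earlier blocks. Define two tables as follows.

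- $a_{j,i}$ is the first coordinate that Sender $j$ would send at time $i$ if all states of this block in $[i-d,i]$ were 0.
- $c_{j,i}$ is the vector it would send if $S_i=1$ and the others were 0.

Table $j$ is a function of $(M_{j,b},L_{j,b})$, so Lemma 3 applies.

Call time $i$ *disturbed* if this block has a state 1 in $[i-d,i-1]$. Let $\nu_s$ be the expected number of disturbed times with $S_i=s$. Then $\nu_0\le mdp$ and $\nu_1\le mdp^2$.

Given $\Gamma^m$, the true output $\mathbf Y_b$ is determined by $\hat Y$ and the symbols of $\mathbf Y_b$ at disturbed times. Thus
$$H(\mathbf Y_b|\Gamma^m)\le H(\hat Y|\Gamma^m)+(\nu_0+r\nu_1)\ell .$$

Similarly, $\hat Z$ is determined by $\mathbf Z_b$ together with two lists. The first has the $\Lambda_i$ at times that are disturbed or have state 1. The second has the pairs $(c_{1,i},c_{2,i})$ at disturbed times in $T_1$, whose expected number is $\nu_1/2$. Thus
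$$H(\hat Z|\Gamma^m)\le H(\mathbf Z_b|\Gamma^m)+(\nu_0+mp+r\nu_1)\ell .$$

Since $rp\le9/4$, the two corrections total at most $m(7d+1)p\ell$. Moreover, $1/(4-2p)\le1/4+p$. Average over the earlier states, sum over the blocks and apply (4). This gives the upper bound in part 3 and completes the proof of Theorem 3. ∎

## V. Examples and Applications

The first example shows that Theorems 1 and 2 are sharp. One state bit serves twice: it marks the receiver's unreliable symbols, and it is a key.

**Example 1.** Let $N\ge1$, $k\ge2$ and $\eta=2/k$, and let $S$ be a fair bit. The inputs are $X_1=(A,E,F_1)$ and $X_2=F_2$, where $A\in[N]$ and $E,F_1,F_2\in\{0,1\}^k$. The channel independently draws $\Omega\sim\text{Bernoulli}(\eta)$ and $A'$ uniform on $[N]$. Put $Y=(Y',Y'',Z)$, where
$$
Y'=\begin{cases}A,&S=0,\\A',&S=1,\end{cases}\qquad
Y''=\begin{cases}F_1,&\Omega=1,\ F_1=F_2,\\ *,&\text{otherwise},\end{cases}\qquad
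Z=\begin{cases}E,&\Omega=1,\\ *,&\Omega=0.\end{cases}
$$
This channel is degraded, and
$$C_0^{BM}\ge\tfrac12\log N+1,\qquad C^{SS}\le\tfrac12\log N-1+h\big(\tfrac1{2N}\big)+4\eta .$$
If $N=1$, then also $R_\Sigma\le3\eta$.

Appendix D proves these claims. Taking $N=1$ and $k$ large completes Theorem 1. Taking both $N$ and $k$ large completes Theorem 2.

One remembered state already helps on a binary channel studied in [1, Example 1], whose main channel comes from [8].

**Example 2.** Let $Y=X_1$ if $S=0$ and $Y=X_2$ if $S=1$. Let $Z=X_2$ and $\Pr\{S=1\}=p\in(0,1)$. The rate given in [1] for Sender 1 is $\min\{1-p,1-h(p)\}$. In fact
$$\Big(\min\Big\{1-p,\ 1-h(p)+\frac{p(1-p)}2\Big\},\ 0\Big)\in C^{CSI}.$$
No achievable pair has $R_1>1-p$, and $\mathcal R^{CSI}$ contains $(1-p,0)$ only if $h(p)\le p$.

At $p=3/4$, for instance, the largest rate of Sender 1 is exactly $1/4$, and $(1/4,0)\notin\mathcal R^{CSI}$. Appendix E gives the proof.

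We do not determine all $p$ for which $(1-p,0)$ is achievable in Example 2. We also leave open whether $C_d^{BM}/C_\Sigma$ can be arbitrarily small on other channels.

## Appendix A: Proof of Lemma 3

For fixed $J,K\subseteq[m]$, let $\imath_j(J,K)$ be minus the logarithm of the probability of the realized value of $(a_{j,J},c_{j,K})$. It is a function of table $j$, and for each realization it is nondecreasing in $J$. Define
$$
\begin{aligned}
\Phi(J;K,K')&=\imath_1(J,K)+\imath_2(J,K')+(m-|J|)\ell,\\
H_{K,K'}&=H(\Lambda^m,c_{1,K},c_{2,K'}|G^m).
\end{aligned}
$$
We must bound $\mathbb EH_{T_1,T_2}-\mathbb EH_{T_1,T_1}$.

*Step 1: an upper bound.* Let $J$ be any set that is a function of the two tables. Given $G^m$, the tuple
$$(J,\ a_{1,J},\ c_{1,K},\ a_{2,J},\ c_{2,K'},\ \Lambda_{[m]\setminus J})$$
determines $(\Lambda^m,c_{1,K},c_{2,K'})$.

Define a reference law on such tuples. Choose the set uniformly, choose the two table parts from their marginal laws for that fixed set, and choose the remaining sums uniformly. This law gives the realized tuple probability $2^{-m-\Phi(J;K,K')}$. Entropy is at most cross entropy, so
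$$H_{K,K'}\le\mathbb E\,\Phi(J;K,K')+m.\tag{5}$$

*Step 2: a lower bound.* Fix a realization of the tables and draw an independent copy of them. Let $\pi$ be the probability, given $G^m$, that the copy produces the same $(\Lambda^m,c_{1,K},c_{2,K'})$. Then $H_{K,K'}$ is the average of $-\log\pi$ over the tables and $G^m$.

Classify the copy by the set $J$ of indices at which both $a$-entries agree with the original. For $i\notin J$, at most one value of $G_i$ makes the two sums equal. Using the independence of the tables and $q/(q-1)\le2$, we get
$$
\mathbb E_{G^m}\pi\le\sum_J\frac{2^{-\imath_1(J,K)-\imath_2(J,K')}}{(q-1)^{m-|J|}}
\le\sum_J2^{m-|J|}\,2^{-\Phi(J;K,K')}
\le3^m\,2^{-\min_J\Phi(J;K,K')}.
$$
Jensen's inequality gives
$$H_{K,K'}\ge\mathbb E\min_J\Phi(J;K,K')-m\log3.\tag{6}$$

*Step 3: comparing the observers.* For each realization of the tables, let $J(K)$ minimize $\Phi(\cdot\,;K,K)$, with ties broken by a fixed rule. Write $J_1=J(T_1)$ and $J_2=J(T_2)$. Monotonicity gives
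$$\Phi(J_1\cap J_2;T_1,T_2)\le\imath_1(J_1,T_1)+\imath_2(J_2,T_2)+(m-|J_1|)\ell+|J_1\setminus J_2|\,\ell .$$

The sets $T_1$ and $T_2$ have the same law and are independent of the tables. Hence $\mathbb E\,\imath_2(J_2,T_2)=\mathbb E\,\imath_2(J_1,T_1)$. Apply (5) with $J_1\cap J_2$ and apply (6) with $K=K'=T_1$. We obtain
$$\mathbb EH_{T_1,T_2}-\mathbb EH_{T_1,T_1}\le\ell\,\mathbb E|J_1\setminus J_2|+m\log6.\tag{7}$$

*Step 4: bounding the set difference.* Fix the tables and an index $i$. Put $f(K)=\mathbf 1\{i\in J(K)\}$, $\mu=\mathbb Ef(T_1)$ and $t=p/2$. Independently for each $k\in[m]$, the index $k$ lies in $T_1$ with probability $t$, lies in $T_2$ with probability $t$, and never lies in both.

The functions
$$\chi_I(K)=\prod_{k\in I}\frac{\mathbf 1\{k\in K\}-t}{\sqrt{t(1-t)}},\qquad I\subseteq[m],$$
form an orthonormal basis for the law of $T_1$. Put $\rho=t/(1-t)\le1$. Then $\mathbb E\chi_I(T_1)\chi_{I'}(T_2)$ equals $(-\rho)^{|I|}$ if $I=I'$, and is zero otherwise. Expanding $f=\sum_I\hat f_I\chi_I$ gives
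$$\mathbb Ef(T_1)f(T_2)=\sum_I(-\rho)^{|I|}\hat f_I^2\ge\mu^2-\rho(\mu-\mu^2).$$
Consequently,
$$\Pr\{i\in J_1\setminus J_2\}=\mu-\mathbb Ef(T_1)f(T_2)\le(1+\rho)\mu(1-\mu)\le\frac1{4-2p}.$$
Sum over $i$, average over the tables, and substitute into (7). ∎

## Appendix B: Proof of the Inequality in Theorem 1

In (2), let $O_i'$ be any function of $O_i$. Then
$$I(W;Y_i|O_i)-I(W;Z_i|O_i)\le I(\Xi_i;Y_i|O_i')-I(\Xi_i;Z_i|O_i').\tag{8}$$
Indeed, the right side minus the left side equals
$$[I(O_i;Y_i|O_i')-I(O_i;Z_i|O_i')]+[I(\Xi_i;Y_i|W,O_i)-I(\Xi_i;Z_i|W,O_i)],$$
and both brackets are nonnegative for a less noisy channel.

Let $\tau$ be an independent uniform time index, and drop the subscript $\tau$ from the channel variables. Put $U=(\tau,S^{\tau-1})$ and $V=S$. Let $U_j$ be the map from the current state to the input that Sender $j$ uses at time $\tau$. Given $U$, this map is a function of $(M_j,L_j)$. The joint law therefore has the form (3), with $X_j=U_j(S)$. Define
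$$c=I(U_1,U_2;Y|S,U)-I(U_1,U_2;Z|S,U).$$

First take $W=M$, $W'=\mathbf S$ and $O_i'=S^i$. Equations (1), (2) and (8) give
$$R_1+R_2\le c+H(S)+o(1).$$
Next take $W=M$ with $W'$ and $O_i'$ constant. We have
$$I(\Xi_i;Y_i)=I(S^i;Y_i)+I(\Xi_i;Y_i|S^i),\qquad I(\Xi_i;Z_i)\ge I(\Xi_i;Z_i|S^i),$$
which gives
$$R_1+R_2\le c+I(U,S;Y)+o(1).$$

For this law, the sum constraint in (P1) equals
$$\sigma=c+\min\{0,\ I(U,S;Y)-H(S)\}.$$
The two preceding bounds say that $R_1+R_2\le\sigma+H(S)+o(1)$.

The individual bounds in (P1) are nonnegative, because
$$I(U_j;Y|S,U,U_{3-j})\ge I(U_j;Y|S,U)\ge I(U_j;Z|S,U).$$
Since $U_1$ and $U_2$ are independent given $(S,U)$, these bounds add up to at least $c\ge\sigma$. If $\sigma\ge0$, (P1) thus contains a pair with sum $\sigma$. In either case $\sigma\le R_\Sigma$. Letting $n\to\infty$ completes the proof. ∎

## Appendix C: Proof of the Inequalities in Theorem 2

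Take a block Markov code with $d=0$ and block lengths $n_b$. Write $M_{(b)}=(M_{1,b},M_{2,b})$. Given $\mathbf S$, the triples $(M_{(b)},\mathbf Y_b,\mathbf Z_b)$ are independent, and the law of the $b$-th depends only on $\mathbf S^b$. Hence
$$I(M;\mathbf Y|\mathbf S)-I(M;\mathbf Z|\mathbf S)=\sum_b\big[I(M_{(b)};\mathbf Y_b|\mathbf S^b)-I(M_{(b)};\mathbf Z_b|\mathbf S^b)\big].$$

Fix a value of $\mathbf S^{b-1}$. Since $M_{(b)}$ is independent of $\mathbf S_b$, the $b$-th bracket is at most
$$I(M_{(b)};\mathbf Y_b)-I(M_{(b)};\mathbf Z_b)+n_bH(S).$$
The block is now a channel without state whose inputs are $(M_{j,b},L_{j,b})$. Any code for repeated uses of it is a Shannon-strategy code for the original channel. By Lemma 1, the last display is at most $n_b(C^{SS}+H(S))$. Summing over $b$ and using (1) proves the first claim.

Now let $|\mathcal X_2|=1$. Let $c_s$ be the maximum of $I(W;Y)-I(W;Z)$ over laws of $(W,X_1)$ for the channel in state $s$. Put $\bar c=\sum_sP_S(s)c_s$. Equations (1) and (2) give $C_\Sigma\le\bar c+H(S)$.

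Take independent maximizing pairs $(W_s,X_{1,s})$, put $U_1=(W_s)_s$, and send $X_{1,S}$. Then $I(U_1;Y)-I(U_1;Z)\ge\bar c-H(S)$. Lemma 1 gives $C^{SS}\ge\bar c-H(S)$, which proves the second claim. ∎

## Appendix D: Proof of Example 1

*Block Markov scheme.* The link from $E$ to $Z$ is an erasure channel of capacity $\eta k=2$. So is the link to $Y''$ when $F_1=F_2$.

In each block $b\ge2$, both senders place the same codeword for $\mathbf S_{b-1}$ on their $F$-inputs. On $E$, Sender 1 encodes the sum modulo 2 of $\mathbf S_{b-1}$ and a fresh message of rate 1. Both transmissions have rate $1<2$ and can be decoded.

The receiver thus learns the states of all blocks but the last. In those blocks, the link from $A$ to $Y'$ becomes an erasure channel of capacity $\frac12\log N$, which carries a second message. The eavesdropper sees only a function of the ciphertexts and $\boldsymbol\Omega$, so the leakage is zero. Letting the number of blocks grow gives $C_0^{BM}\ge\frac12\log N+1$.

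*An entropy bound.* Suppose $F_1$ and $F_2$ are independent with laws $\alpha$ and $\beta$. Put $\phi(x)=-x\log x\le(\log e)/e$. Then
$$H(Y''|\Omega=1)=\sum_y\big[\beta_y\phi(\alpha_y)+\alpha_y\phi(\beta_y)\big]+\phi(\Pr\{F_1\ne F_2\})<1.6.\tag{9}$$

*Shannon strategies.* Let $W_i$ be the pair of maps from state to input used at time $i$. The two maps and $S_i$ are mutually independent, and the channel from $W_i$ to $(Y_i,Z_i)$ is memoryless. Since $Z$ is part of $Y$, (1) gives
$$n(R_1+R_2)-o(n)\le I(\mathbf W;\mathbf Y|\mathbf Z)\le\sum_iI(W_i;Y_i|Z_i).$$
Drop the index $i$. Each term equals
$$(1-\eta)I(W;Y')+\eta I(W;Y',Y''|E,\Omega=1).$$

Given $(W,Y')$, guess $S=0$ exactly when $Y'$ equals the value of $A$ prescribed for state 0. This guess errs with probability $1/(2N)$. By Fano's inequality,
$$H(Y'|W)=1+\tfrac12\log N-H(S|W,Y')\ge1+\tfrac12\log N-h\big(\tfrac1{2N}\big).$$
Thus $I(W;Y')\le\frac12\log N-1+h(\frac1{2N})$. By the chain rule and (9),
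$$
\begin{aligned}
I(W;Y',Y''|E,\Omega=1)&\le H(S)+I(W;Y'|E,S)+H(Y''|S,\Omega=1)\\
&\le\tfrac12\log N+2.6 .
\end{aligned}
$$
Combining the two estimates gives the stated bound on $C^{SS}$.

*The inner bound for $N=1$.* We apply Lemma 2. Given $(S,\bar U)$, the two inputs are independent. By (9), the difference of the first two terms is at most $H(Y''|Z,S,\bar U)\le1.6\eta$. The outputs are constant when $\Omega=0$, so $I(S;Y,Z|U,U_1,U_2)\le\eta$. Hence $R_\Sigma\le3\eta$. ∎

## Appendix E: Proof of Example 2

*Direct part.* We use the strictly causal inner bound of [8], which applies without an eavesdropper. For any law $P_SP_{V|S}P_UP_{X_1|U}P_{X_2|U}$, the capacity region contains the nonnegative pairs with $R_j\le I(X_j;Y|X_{3-j},U,V)$ and
$$R_1+R_2\le\min\{I(X_1,X_2;Y|U,V),\ I(X_1,X_2,V;Y)-I(V;S)\}.$$

Apply this bound to pairs of channel uses. An input of Sender 1 is now a rule whose second symbol may depend on the first state. Let $U=(u_1,u_2)$ and $(\beta_1,\beta_2)$ consist of independent fair bits, and put $V=S_1+S_2\in\{0,1,2\}$.

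Sender 2 sends $U$. Sender 1 first sends $u_1\oplus\beta_1$. It then sends $u_2\oplus\beta_2$ if $S_1=0$, and $u_2\oplus\beta_1$ if $S_1=1$. The outputs are as follows.

| $(S_1,S_2)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $Y\oplus U$ | $(\beta_1,\beta_2)$ | $(\beta_1,0)$ | $(0,\beta_1)$ | $(0,0)$ |

Given $(U,V)$, the output reveals exactly $2-V$ of the bits $\beta_1,\beta_2$. Hence
$$I(X_1;Y|X_2,U,V)=I(X_1,X_2;Y|U,V)=2(1-p).$$
The pair $Y$ is uniform. Given the inputs and $V$, it has one bit of entropy if $V=\beta_1=1$ and none otherwise. Therefore
$$I(X_1,X_2,V;Y)-H(V)=\big[2-p(1-p)\big]-\big[2h(p)-2p(1-p)\big].$$
Dividing by two gives the stated rate. Sender 2 has no message and $\mathbf Z=\mathbf X_2$ is independent of $M_1$, so the leakage is zero.

*Converse.* Fano's inequality gives $nR_1-o(n)\le I(M_1;\mathbf Y|\mathbf S,\mathbf X_2)\le n(1-p)$.

*The inner bound.* By (P3), each family satisfies
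$$R_1\le I(U_1;Y|S,U,U_2)-I(U_1;S|Y,V,U,U_2)\le1-p.$$
If the convex hull contains $(1-p,0)$, then some family attains equality throughout. This has two consequences. First, the input of Sender 1 in state 0 is a function $x(U,U_1)$ that is uniform given $U$. Second, $I(U_1;S|Y,V,U,U_2)=0$.

Suppose some value $v$ is compatible with both states. Fix $(u,u_2)$ of positive probability, and a symbol $y$ that Sender 2 may then send in state 1. Given $(Y,V,U,U_2)=(y,v,u,u_2)$, both states have positive probability. The bit $x(u,U_1)$ equals $y$ if $S=0$ and is uniform if $S=1$. This contradicts the second consequence.

Hence $V$ determines $S$, and (P3) gives $1-p\le R_{SUM}\le1-h(p)$. ∎
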